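\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\operatorname{risk}}
\newcommand{\sign}{\operatorname{sign}}

\title{Statistical Guarantees for Stable Stationary Points\\ of Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shallow neural networks have spurious local minima, so stationarity alone cannot guarantee generalization. We show that, for Gaussian inputs, stability under the duplication of neurons can. First, every ReLU network of bounded norm that cannot be improved by a slightly rotated copy of one of its neurons satisfies the standard risk bound of the global optimum. The angle can be any inverse polynomial, the width is arbitrary, and the required sample size is nearly linear in the dimension. The target can have weights of both signs and more neurons than inputs, and no orthogonality or alignment is assumed. Second, when the activation functions are learned and the target directions are orthogonal, an infinitesimal second-order condition suffices, the norm bound holds automatically, and local search reaches a stable point in polynomial time. Both proofs show that stable networks inherit differential equations satisfied by the target.
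\end{abstract}

\section{Introduction}

Risk bounds for neural networks are typically proved for global minimizers, while training ends at points that are optimal only locally. Taheri, Xie, and Lederer~\cite{TXL} asked whether such points obey the same bounds. For shallow ReLU networks, their answer requires that the neurons of the target are nearly orthogonal, that those of the stationary point are nearly orthogonal too, and that the two frames are aligned. The last requirement presupposes that training has found the hidden directions, which is the difficult part of the problem.

Some requirement beyond stationarity is unavoidable. With an $\ell_1$-penalty on both layers, the zero network is a local minimum for every positive tuning parameter. It also meets the orthogonality conditions vacuously, so it has to be excluded from Theorems~1 and~3 of~\cite{TXL}. Less trivial spurious minima exist even for orthonormal targets~\cite{SS}. The question is, therefore, whether a \emph{local} property that does not refer to the target forces a network to generalize.

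We show that stability under duplication is such a property. Informally, a network is stable if it cannot be improved by duplicating a neuron and moving the copies slightly apart. Only the vicinity of the existing neurons is inspected, and in high dimensions this is a negligible part of the parameter space.

\paragraph{Paper contribution}
\begin{enumerate}
\item For ReLU networks, every stable network of bounded norm finds all hidden directions and satisfies the risk bound of the global optimum. The target can be signed, non-orthogonal, and overcomplete (Theorem~\ref{thm:relu}).
\item For networks with learned activations and orthogonal targets, second-order stability suffices, without an upper bound on the norm (Theorem~\ref{thm:learned}).
\item In the latter setting, local search reaches a stable network in polynomial time (Theorem~\ref{thm:access}).
\end{enumerate}
All bounds are polynomial in the number of target neurons and independent of the width of the fitted network.

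\paragraph{Paper outline}
Sections~\ref{sec:relu} and~\ref{sec:learned} state the guarantees. Section~\ref{sec:lit} compares them with the literature, Section~\ref{sec:tech} collects the technical results, and Section~\ref{sec:disc} concludes. The proofs are in the Appendix.

\paragraph{Notations}
We observe $n\ge2$ independent copies of $(x,y)$, where
\[
x\sim\mathcal N(0,I_d),\qquad y=f^*(x)+u,
\]
and $u$ is centered Gaussian noise independent of $x$. A single number $K\ge2$ bounds the parameters of the problem, including the standard deviation of $u$, but not the dimension $d$. We write $P_n$ for the sample average, $\risk_X[f]=P_n[(y-f(x))^2]$, and $\risk[f]=\E[(y-f(x))^2]$. Euclidean norms of vectors are denoted by $|\cdot|$ and Frobenius norms of tensors by $\|\cdot\|$.

\section{Statistical guarantees for shallow ReLU neural networks}\label{sec:relu}

Let $\sigma(t)=\max\{t,0\}$, and fix an even integer $p\ge2$.

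\begin{assumption}[Model Assumptions (ReLU)]\label{as:relu}
The target is $f^*(x)=\sum_{j=1}^k\gamma_j\sigma(v_j\cdot x)$ with unit vectors $v_j$, where $k\le K$, $\|\gamma\|_1\le K$, and $|\gamma_j|\ge1/K$. The smallest eigenvalue of $G=((v_j\cdot v_{j'})^p)_{j,j'}$ is at least $1/K$.
\end{assumption}

By the Schur product theorem, $p=2$ covers all directions whose Gram matrix has smallest eigenvalue at least $1/K$. The eigenvalue condition also holds if $k\max_{j\ne j'}|v_j\cdot v_{j'}|^p\le1/2$. Hence, a large enough constant $p$ covers polynomially many random directions.

We fit networks $f(x)=\sum_{i=1}^m a_i\sigma(w_i\cdot x)$ with unit vectors $w_i$ and any width $m\ge1$ through the objective
\begin{equation}\label{eq:obj1}
\risk_X[f]+r\|a\|_1 .
\end{equation}
Stationarity in the output weights implies $|U_X(w_i)|\le r/2$, where
\[
U_X(w)=P_n\bigl[(y-f(x))\,\sigma(w\cdot x)\bigr].
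\]
Stability asks that this inequality persists, up to a factor of two, for slightly rotated copies of the neurons in either orientation.

\begin{definition}[Stability (ReLU)]
The network is \emph{$\rho$-stable} if $|U_X(w)|\le r$ for every unit vector $w$ within distance $\rho$ of one of $\pm w_1,\dots,\pm w_m$. Following~\cite{TXL}, we call it \emph{reasonable} if $\|a\|_1\le K$.
\end{definition}

The oracle tuning parameter is $r_{\rm orc}=\nu K\sqrt{d\log(n)/n}$, with a large absolute constant $\nu$.

\begin{theorem}[Statistical Guarantees for Stable ReLU Networks]\label{thm:relu}
There is a constant $C$, depending only on $p$, with the following property. Suppose that Assumption~\ref{as:relu} holds, $d\ge C$, $\rho\in(0,1]$, and $r_{\rm orc}\le r\le(\rho/K)^C$. With probability at least $1-1/n$, every reasonable $\rho$-stable network of every width satisfies
\[
\risk[f]\le\risk[f^*]+2r\bigl(\|\gamma\|_1+\|a\|_1\bigr),
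\]
and each $v_j$ lies within distance $\rho$ of one of $\pm w_1,\dots,\pm w_m$.
\end{theorem}

For $r=r_{\rm orc}$, the excess risk is of order $K^2\sqrt{d\log(n)/n}$. This is the usual rate for global minimizers of norm-regularized least squares~\cite{Bach,TXL21}. The radius does not enter the bound. It enters only the requirement $n/\log n\ge d\cdot\operatorname{poly}(K/\rho)$.

\paragraph{Relation to local minima}
On the event of the theorem, $P_n[\sigma(w\cdot x)^2]\le1$ for all unit $w$. If $|U_X(w)|>r$, adding a neuron at $w$ with weight $\pm r/2$ thus lowers~\eqref{eq:obj1} by more than $r^2/4$. Every reasonable network that violates the risk bound can, therefore, be improved by one nearby neuron.

In wide networks with $\max_i|a_i|\le r/8$, no new neuron is needed. At a stationary point, deleting a neuron costs at most $r^2/64$, and reinserting it at $w$ with weight $\pm3r/8$ gains at least $9r^2/64$. Thus, the theorem covers all such reasonable stationary points that cannot be improved by rotating one neuron by at most $\rho$, possibly reversing it, and changing its weight by at most $r$.

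\paragraph{Further discussion of Assumption~\ref{as:relu}}
With infinite data and $r=0$, analytic continuation would give the conclusion. The content of the theorem is that polynomial precision suffices, and this needs a condition on the target. Following~\cite{DKKZ}, take an even $k$, unit vectors $v_j$ at angles $\pi j/k$ in a plane, and $f^*=\sum_{j=1}^{2k}(-1)^j\sigma(v_j\cdot x)$. Its norm is polynomially large in $1/k$, but its Hermite components of degree below $k$ vanish. Hence, its correlation with every neuron within distance $\rho$ of the orthogonal complement of the plane is at most $k\rho^k$. A zero network with neurons in that complement is stable in the population at exponential precision.

\section{Statistical guarantees for shallow networks with learned activations}\label{sec:learned}

We now remove both the positive radius and the upper bound on the norm. For this, we consider orthogonal target directions and let every neuron learn its activation, as in projection pursuit~\cite{FS}.

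Let $h_\ell$ be the orthonormal Hermite polynomials. Fix a degree $L\ge4$, and suppose that $K$ exceeds a constant depending only on $L$. The index $\ell$ ranges over $2,\dots,L$. The affine part of the target is orthogonal to these degrees and can be fitted separately by linear regression.

\begin{assumption}[Model Assumptions (Learned Activations)]\label{as:learned}
The target is $f^*(x)=\sum_{j=1}^k g_j(v_j\cdot x)$ with $k\le K$ orthonormal vectors $v_j$ and $|g_j(t)|\le K(1+|t|)^L$. The Hermite coefficients $\gamma_{j\ell}$ of the unknown functions $g_j$ satisfy
\[
\sum_{j,\ell}|\gamma_{j\ell}|\le K,\qquad \gamma_{j2}\ge1/K,\qquad|\gamma_{j3}|+|\gamma_{j4}|\ge1/K .
\]
\end{assumption}

Orthogonal ReLU targets with positive weights are an example. The $\gamma_{j2}$ may coincide, so second moments need not identify the directions. Our benchmark is $f_L^*(x)=\sum_{j,\ell}\gamma_{j\ell}h_\ell(v_j\cdot x)$, the best predictor in the span of all multivariate Hermite polynomials of degrees $2,\dots,L$.

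With a large absolute constant $C$, set
\[
\delta=(\log n)^{2L+1}\sqrt{d/n},\qquad\Theta=K^C,\qquad\epsilon=\sqrt\delta,\qquad r=\Theta\sqrt\delta .
\]
To control outliers, let $\bar h_\ell(t)=h_\ell(\chi(t/\log n)\log n)$. Here, $\chi$ is a fixed smooth function that equals the identity on $[-1,1]$ and is bounded together with its derivatives. The networks are
\[
f(x)=\sum_{i=1}^m\psi_{a_i}(w_i\cdot x),\qquad\psi_a=\sum_\ell a_\ell\bar h_\ell ,
\]
with unit vectors $w_i$ and nonzero $a_i\in\R^{L-1}$. We measure the coefficients by an $\ell_1$-norm with rounded corners,
\[
\Omega(a)=\sum_\ell\sqrt{a_\ell^2+\epsilon^2|a|^2}.
\]
Neuron $i$ has \emph{mass} $\mu_i=\Omega(a_i)$ and \emph{shape} $\alpha_i=a_i/\mu_i$. With $M=\sum_i\mu_i$, the objective is
\begin{equation}\label{eq:obj2}
\risk_X[f]+rM+(M-2K)_+^3 .
\end{equation}
Its first variation with respect to a neuron $(\alpha,w)$ is
\[
V(\alpha,w)=\lambda\,\Omega(\alpha)-2P_n\bigl[(y-f(x))\,\psi_\alpha(w\cdot x)\bigr],\qquad\lambda=r+3(M-2K)_+^2 .
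\]
Derivatives of $V$ are taken on $\R^{L-1}\times S^{d-1}$ with $f$ and $\lambda$ held fixed.

\begin{definition}[Second-Order Stability]\label{def:second}
The network is \emph{second-order stable} if $|\nabla V(\alpha_i,w_i)|\le\delta$ and $\nabla^2V(\alpha_i,w_i)\succeq-\delta I$ for all $i$.
\end{definition}

The matrix $\mu_i\nabla^2V(\alpha_i,w_i)$ is the curvature of~\eqref{eq:obj2} when neuron $i$ is split into two halves that move in opposite directions. Hence, an ordinary second-order stationary point is stable if each neuron appears twice. It is also stable if all masses are below a sufficiently small inverse polynomial in $n$, because the curvature for moving neuron $i$ alone differs from $\mu_i\nabla^2V$ by a term of order $\mu_i^2$.

\begin{theorem}[Statistical Guarantees for Second-Order Stable Networks]\label{thm:learned}
Suppose that Assumption~\ref{as:learned} holds and $\delta\le\Theta^{-4}$. With probability at least $1-1/n$, every second-order stable network of every width with $M\ge K^{-5}$ satisfies
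\[
\risk[f]\le\risk[f_L^*]+\Theta^3(\log n)^{2L+1}\sqrt{d/n}.
\]
\end{theorem}

The condition on $M$ only excludes the vicinity of the zero network. Up to logarithmic factors, the required sample size is $d\cdot\operatorname{poly}(K)$, whereas polynomial regression needs on the order of $d^L$ samples. The points in the theorem can also be computed.

\begin{theorem}[Dynamical Accessibility]\label{thm:access}
On the event of Theorem~\ref{thm:learned}, start from any network whose objective is at least $K^{-3}$ below that of the zero network. A local search by gradient steps, splitting, and subsampling of neurons returns a second-order stable network with $M\ge K^{-5}$. Its expected number of arithmetic operations is polynomial in $n$ and the initial width.
\end{theorem}

\section{Related literature}\label{sec:lit}

Safran and Shamir~\cite{SS} certify spurious minima for orthonormal ReLU targets, and Huang et al.~\cite{HLS} describe such minima in high dimensions. Positive results have needed a special geometry or a good starting point. Safran et al.~\cite{SYS} show for orthonormal targets that splitting a neuron destabilizes spurious minima that satisfy an additional norm condition. Zhou et al.~\cite{ZGJ} treat positive weights once the loss is small, and Zimmermann et al.~\cite{ZBGL} treat planar features with a skip connection. Theorem~\ref{thm:relu} needs neither orthogonality, positivity, planarity, nor small loss.

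Requiring $|U_X|\le r/2$ on the \emph{entire} sphere is the classical certificate of global optimality~\cite{Bach,HV}. Theorem~\ref{thm:relu} replaces the sphere by small caps. Tensor methods learn ReLU targets under conditions similar to Assumption~\ref{as:relu}~\cite{ATV}, and positive targets can be learned without such conditions~\cite{DDWZ}. These algorithms do not describe the least-squares landscape. Our use of polynomials that vanish at the hidden directions descends from the methods of Prony and Sylvester.

Ge et al.~\cite{GLM} write the Gaussian risk as a sum of tensor-decomposition losses, a representation that we use, and obtain a benign landscape by replacing the loss. Bietti et al.~\cite{BBSS} prove a benign landscape for a learned activation and one hidden direction. For many nearly orthogonal directions, \cite{LMZ,OSSW,RNWL} follow specific algorithms from random initialization. Theorem~\ref{thm:learned} keeps the squared loss and covers all stable points away from zero. Splitting matrices are due to Fukumizu and Amari~\cite{FA}, and descent by splitting to Liu et al.~\cite{LWW}. The search in Theorem~\ref{thm:access} combines their idea with Maurey's subsampling argument~\cite{Pisier}.

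\section{Technical results}\label{sec:tech}

\subsection{Technical results for shallow ReLU neural networks}

Write the error as $e=f^*-f=\sum_zc_z\sigma(z\cdot x)$, where $z$ runs through the $v_j$ and the $w_i$, and set $U(w)=\E[e(x)\sigma(w\cdot x)]$. The core of Theorem~\ref{thm:relu} is a population statement that does not deteriorate with the dimension.

\begin{proposition}[Localization]\label{prop:loc}
There is a constant $C=C(p)$ with the following property. Let Assumption~\ref{as:relu} hold, $d\ge C$, $\rho\in(0,1]$, and $\|a\|_1\le K$. If $|U(w)|\le(\rho/K)^C$ for all unit $w$ within distance $\rho$ of some $w_i$, then each $v_j$ lies within distance $\rho$ of some $\pm w_i$.
\end{proposition}

For unit vectors, $\E[\sigma(w\cdot x)\sigma(z\cdot x)]=\kappa(w\cdot z)$ with the arc-cosine kernel~\cite{CS}
\[
\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}.
\]
Thus, $\widetilde U(w)=\sum_zc_z\kappa(w\cdot z)$ extends $U$ from the sphere to the unit ball. The extension is an average of values of $U$.

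\begin{lemma}[Averaging]\label{lem:avg}
Let $\xi\sim\mathcal N(0,I_d)$, and let $R$ be an independent chi variable with $d+2$ degrees of freedom. For $|w|\le1$,
\[
\widetilde U(w)=\E\,U\bigl(w+\sqrt{1-|w|^2}\,\xi/R\bigr).
\]
\end{lemma}

\subsection{Technical results for learned activations}

Here, $X\lesssim Y$ means $X\le K^cY$, where $c$ is an absolute constant that does not depend on the exponent in $\Theta=K^C$. We write $X=O(Y)$ for $|X|\lesssim Y$. Factors depending on $L$ are absorbed in $K$.

\begin{lemma}[Rounded Norm]\label{lem:norm}
If $\Omega(\alpha)=1$, then $|\nabla\Omega(\alpha)|\lesssim1$, $0\le\alpha_\ell\partial_\ell\Omega(\alpha)=|\alpha_\ell|+O(\epsilon)$, and for all $\beta,b\in\R^{L-1}$,
\[
0\le\nabla^2\Omega(\alpha)[\beta]\lesssim|\beta|^2/\epsilon,\qquad\nabla^2\Omega(\alpha)[(b_\ell\alpha_\ell)_\ell]\lesssim\epsilon|b|^2 ,
\]
where $A[\beta]=\beta^\top A\beta$.
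\end{lemma}

Choose coordinates in which the $v_j$ are the first $k$ basis vectors, and set $\gamma_{j\ell}=0$ for $j>k$. Define the tensors and the potential
\[
T_\ell=\sum_ia_{i\ell}w_i^{\otimes\ell},\qquad E_\ell=\sum_{j\le k}\gamma_{j\ell}v_j^{\otimes\ell}-T_\ell,
\]
\[
W(\alpha,w)=\lambda\,\Omega\bigl((|w|^\ell\alpha_\ell)_\ell\bigr)-2\sum_\ell\alpha_\ell\langle E_\ell,w^{\otimes\ell}\rangle .
\]
For unit $w$, this is the population version of $V$. Let $D$ multiply the entry $(j_1,\dots,j_\ell)$ of a tensor by the number of ordered pairs $(s,t)$ with $j_s\ne j_t$. This number is zero on the diagonal and at least two elsewhere. Finally, set $q_i=\sum_jw_{ij}^4$ and $\alpha'=(\ell\alpha_\ell)_\ell$.

\begin{proposition}[Hessian Identity]\label{prop:id}
The operator $\mathcal L=\sum_{j=1}^dw_j^2\partial_{w_j}^2-\sum_\ell\ell(\ell-1)\alpha_\ell\partial_{\alpha_\ell}$ satisfies, for every network,
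\begin{align*}
\sum_i\mu_i\,\mathcal LW(\alpha_i,w_i)={}&-2\sum_\ell\langle DE_\ell,E_\ell\rangle+\lambda\sum_i\mu_iq_i\nabla^2\Omega(\alpha_i)[\alpha_i']\\
&-\lambda\sum_i\mu_i(1-q_i)\sum_\ell\ell(\ell-2)\,\alpha_{i\ell}\,\partial_\ell\Omega(\alpha_i).
\end{align*}
\end{proposition}

At a stable network, the left-hand side is almost nonnegative, and the only positive term on the right is small by Lemma~\ref{lem:norm}. So the error is nearly additive in the target coordinates, and the mass of degree at least three lies near the coordinate axes.

\begin{lemma}[Empirical Processes]\label{lem:emp}
Each of the following holds with probability at least $1-1/n$.

(a) If $n\ge d\log n$, then with an absolute constant $c$ and for all unit $w,z$,
\[
\bigl|P_n[\sigma(w\cdot x)\sigma(z\cdot x)]-\kappa(w\cdot z)\bigr|+K^{-1}\bigl|P_n[u\,\sigma(w\cdot x)]\bigr|\le c\sqrt{d\log(n)/n}.
\]

(b) Under the conditions of Theorem~\ref{thm:learned}, all observations satisfy $|x|,|y|\le n$, and the functions
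\[
P_n[y\,\bar h_\ell(w\cdot x)]-\sum_{j\le k}\gamma_{j\ell}(v_j\cdot w)^\ell,\qquad P_n[\bar h_{\ell'}(z\cdot x)\bar h_\ell(w\cdot x)]-\mathbf 1\{\ell=\ell'\}(z\cdot w)^\ell
\]
and their first two derivatives in $w$ along the sphere are $O(\delta)$ in operator norm, uniformly in $\ell,\ell'$ and unit $w,z$.
\end{lemma}

\section{Discussion}\label{sec:disc}

Stability under duplication implies the alignment with the target that~\cite{TXL} assumes. In both settings, the proof applies to the residual correlation a differential operator that removes the target. Summing over the fitted neurons then turns local conditions into a bound on a sum of squares.

The results have limits. Both use Gaussian inputs. Theorem~\ref{thm:relu} describes the landscape: we do not show that descent keeps the norm bounded, nor that a cap can be searched efficiently. Theorems~\ref{thm:learned} and~\ref{thm:access} are free of these two gaps, but they need learned activations, a rounded penalty, and orthogonal directions. Their extension to general directions and to deep networks remains open.

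\appendix

\section{Appendix: Proofs for shallow ReLU networks}

\subsection{Proof of Theorem~\ref{thm:relu}}
\begin{proof}
The condition $r_{\rm orc}\le1$ gives $n\ge d\log n$. Since $\sum_z|c_z|\le2K$, Lemma~\ref{lem:emp}(a) yields $|U_X-U|\le r$ on the sphere, simultaneously for all reasonable networks. Stability then gives $|U|\le2r$ within distance $\rho$ of every $\pm w_i$. By Proposition~\ref{prop:loc}, this region contains all $v_j$. Hence,
\[
\risk[f]-\risk[f^*]=\E[e(x)^2]=\sum_j\gamma_jU(v_j)-\sum_ia_iU(w_i)\le2r(\|\gamma\|_1+\|a\|_1).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:loc}}
\begin{proof}
We first record properties of $\kappa$. Its Taylor coefficients are nonnegative and sum to $1/2$, so Cauchy's estimate gives $|\kappa^{(j)}(t)|\le j!\,(1-|t|)^{-j}$. From $\kappa''(t)=(1-t^2)^{-1/2}/(2\pi)$, we get $\kappa^{(j+2)}(0)=(j-1)^2\kappa^{(j)}(0)$ for $j\ge2$. Comparing coefficients shows
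\begin{equation}\label{eq:ode}
\Bigl(t\frac{d}{dt}+p-1\Bigr)^2\kappa^{(p)}=\kappa^{(p+2)} .
\end{equation}
Both $\kappa^{(p)}$ and $\kappa^{(p+2)}$ are even, and $\kappa^{(p)}\ge1/(2\pi)$ on $(-1,1)$. Every even Taylor coefficient of $\kappa^{(4)}(t)=(1+2t^2)(1-t^2)^{-5/2}/(2\pi)$ is at least $1/(2\pi)$. By~\eqref{eq:ode}, the same holds for $\kappa^{(p+2)}$.

We choose a large constant $A=A(p)$ at the end, and then a large $C_0=C_0(A,p)\ge4$. Set
\[
s=(\rho/K)^{C_0},\qquad c=1-s,\qquad h=s^{A/(p+3)} .
\]
Then $s\le2^{-C_0}$, $K\le s^{-1/4}$, and $\rho\ge s^{1/4}$. We take $C\ge AC_0$, so that $|U|\le s^A$ on the caps. In this proof, $X\prec Y$ means $X\le C_1s^{-C_2}Y$, where $C_1$ depends on $A$ and $p$, and $C_2$ depends on $p$ alone.

\emph{Step 1: $\widetilde U$ is small near $cw_i$.}
Let $|w-cw_i|\le s/2$, so that $1-|w|^2\le3s$. Put $X=|\xi|/R$ and $w'=w+\sqrt{1-|w|^2}\,\xi/R$.

If $X\le s^{-1/8}$, then $|w'-w_i|\le4s^{3/8}\le\rho/2$. Thus $w'/|w'|$ lies within distance $\rho$ of $w_i$, and $|U(w')|\le2s^A$ by homogeneity. Otherwise, we use $|U(w')|\le K|w'|\le K(1+X)$.

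The moments of the chi distribution show that, for each fixed $b$, $\E X^b$ is bounded uniformly over $d\ge b$. For $d\ge C$ with $C$ large, Markov's inequality and Lemma~\ref{lem:avg} therefore give $|\widetilde U(w)|\prec s^A$.

\emph{Step 2: So are its derivatives.}
For a unit vector $z$, let $g(t)=\widetilde U(cw_i+tz)$ on $|t|\le h\le s/2$. Step~1 gives $|g|\prec h^{p+3}$, and Cauchy's estimate gives $|g^{(p+3)}|\prec1$. The Taylor polynomial of $g$ of degree $p+2$ is thus $\prec h^{p+3}$ in absolute value on $[-h,h]$. All norms on polynomials of this degree are equivalent, so
\[
|g^{(j)}(0)|\prec h^{p+3-j}\le h\qquad(j\le p+2).
\]
By polarization, all mixed derivatives of $\widetilde U$ at $cw_i$ of order at most $p+2$, in unit directions, are $\prec h$ in absolute value.

\emph{Step 3: Removing the target.}
Fix $j$, write $v=v_j$, and let $Q(z)=\sum_{j'}(G^{-1})_{jj'}(v_{j'}\cdot z)^p$. Then $Q(v_{j'})=\mathbf 1\{j'=j\}$ and $\sum_{j'}|(G^{-1})_{jj'}|\le K^2$. Define
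\[
F(w)=Q(\nabla)\widetilde U(w)=\gamma_j\kappa^{(p)}(w\cdot v)-\sum_ia_iQ(w_i)\kappa^{(p)}(w\cdot w_i).
\]
Set $t_i=v\cdot w_i$ and $b_i=a_iQ(w_i)(1-t_i^2)$. By~\eqref{eq:ode}, the last target neuron disappears from
\[
F_2(w)=\bigl[(w\cdot\nabla+p-1)^2-(v\cdot\nabla)^2\bigr]F(w)=-\sum_ib_i\,\kappa^{(p+2)}(w\cdot w_i).
\]
Step~2 gives $|F(cw_i)|,|F_2(cw_i)|\prec h$. Let $B_\ell=\sum_ib_iw_i^{\otimes\ell}$ for $\ell\ge0$. Expanding $\kappa^{(p+2)}$ and using $\sum_i|b_i|\le K^3$, we find
\[
\frac1{2\pi}\sum_{\ell\text{ even}}c^\ell\|B_\ell\|^2\le\sum_{i,i'}b_ib_{i'}\kappa^{(p+2)}(c\,w_i\cdot w_{i'})=-\sum_ib_iF_2(cw_i)\prec h .
\]
In particular, $\|B_\ell\|\prec\sqrt h\,c^{-\ell/2}$ for all even $\ell$.

\emph{Step 4: Conclusion.}
Suppose that no $\pm w_i$ lies within distance $\rho$ of $v$, so that $|t_i|<1-\rho^2/2$. With $N=\lceil1/s\rceil$, we have $t_i^{2N}\le e^{-\rho^2N}\le e^{-1/\sqrt s}$ and $c^{-N}\prec1$. Insert the identity $1=(1-t_i^2)\sum_{l=0}^{N-1}t_i^{2l}+t_i^{2N}$. For even $\ell$, this gives
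\[
\Bigl|\sum_ia_iQ(w_i)(w_1\cdot w_i)^\ell\Bigr|\le\sum_{l=0}^{N-1}\|B_{\ell+2l}\|+K^3e^{-1/\sqrt s}\prec\sqrt h\,c^{-\ell/2}.
\]
Multiplying by $c^\ell$ and summing against the Taylor coefficients of $\kappa^{(p)}$ yields
\[
\Bigl|\sum_ia_iQ(w_i)\kappa^{(p)}(c\,w_1\cdot w_i)\Bigr|\prec\sqrt h\,\kappa^{(p)}(\sqrt c)\prec\sqrt h .
\]
Together with $|F(cw_1)|\prec h$, we obtain
\[
\frac1{2\pi K}\le|\gamma_j|\,\kappa^{(p)}(c\,w_1\cdot v)\prec\sqrt h .
\]
Thus $1\le C_1s^{A/(2p+6)-C_2}$. Choosing $A$ so that the exponent is positive, and then $C_0$ large, gives a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:avg}}
\begin{proof}
Let $t=\sqrt{1-|w|^2}$, and let $g$ be an independent standard Gaussian variable. The variable $w\cdot x+tg$ is standard Gaussian and has correlation $w\cdot z$ with $z\cdot x$. Hence $\widetilde U(w)=\E[e(x)\sigma(w\cdot x+tg)]$.

Write $x=R_0\theta$ with $\theta$ uniform on the sphere. Weighting the law of $R_0$ by $R_0^2/d$ gives the law of $R$. By homogeneity,
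\[
\widetilde U(w)=\E[R_0^2\,e(\theta)\sigma(w\cdot\theta+tg/R_0)]=d\,\E[e(\theta)\sigma(w\cdot\theta+tg/R)].
\]
Given $\theta$, we may replace $g$ by $\xi\cdot\theta$. The claim follows because $U(w')=d\,\E[e(\theta)\sigma(w'\cdot\theta)]$ for all $w'\in\R^d$.
\end{proof}

\section{Appendix: Proofs for learned activations}

\subsection{Proof of Theorem~\ref{thm:learned}}
\begin{proof}
We work on the event of Lemma~\ref{lem:emp}(b). The numbers $\delta$, $\epsilon$, $r$ are at most $1/\Theta$. They and $\Theta^{-1/2}$ are thus negligible against any fixed power of $1/K$ once $C$ is large. Denote the $j$th diagonal entries of $E_\ell$ and $T_\ell$ by $E_{j\ell}$ and $T_{j\ell}$, and the off-diagonal part of $E_\ell$ by $E_\ell^{\rm off}$. Set $\eta=\lambda\epsilon$. Since $\lambda\ge r$, we have $\delta\le\eta\le\lambda^2/\Theta$.

\emph{Step 1: Passing to the population.}
Lemma~\ref{lem:emp}(b) implies
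\begin{equation}\label{eq:yf}
|P_n[yf(x)]|\le(K+1)M .
\end{equation}
By homogeneity, $V=\alpha\cdot\nabla_\alpha V\le\delta$ at each neuron. Summing with weights $\mu_i$ gives $\lambda M\le\delta M+2P_n[(y-f)f]\le(2K+3)M$. Hence $\lambda,M,\|E_\ell\|\lesssim1$.

Lemma~\ref{lem:emp}(b) now shows that $V$ and $W$ agree on $\R^{L-1}\times S^{d-1}$ near each neuron up to $O(\delta)$, together with two derivatives. Moreover, $W$ is invariant under $(\alpha,w)\mapsto((|w|^\ell\alpha_\ell)_\ell,w/|w|)$, a map whose first two derivatives at the neurons are $O(1)$. At each $(\alpha_i,w_i)$, the Euclidean derivatives therefore satisfy
\begin{equation}\label{eq:W}
|\nabla W|\le\delta',\qquad\nabla^2W+\delta'I\succeq0,\qquad\text{with }\delta'\lesssim\delta .
\end{equation}

\emph{Step 2: The error is nearly additive.}
Let $H_i=\sum_jw_{ij}^2(\partial_{w_j}^2W(\alpha_i,w_i)+\delta')\ge0$. Proposition~\ref{prop:id}, Lemma~\ref{lem:norm}, and~\eqref{eq:W} give
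\begin{equation}\label{eq:key}
\sum_i\mu_iH_i+\sum_\ell\|E_\ell^{\rm off}\|^2+\lambda\sum_i\mu_i(1-q_i)\sum_{\ell\ge3}|\alpha_{i\ell}|\lesssim\eta .
\end{equation}
At a neuron $(\alpha,w)$, the mixed derivatives are consequently
\begin{equation}\label{eq:mixed}
\nabla_w\partial_{\alpha_\ell}W=\lambda\bigl(\ell\,\partial_\ell\Omega+(\nabla^2\Omega\,\alpha')_\ell\bigr)w-2\ell\,(E_{j\ell}w_j^{\ell-1})_{j\le d}+O(\sqrt\eta),
\end{equation}
with the error measured in Euclidean norm. The Cauchy--Schwarz inequality for the matrix in~\eqref{eq:W} bounds them: for directions $\beta$ in $\alpha$ and $z$ in $w$,
\begin{equation}\label{eq:cs}
(\partial_\beta\partial_zW)^2\le\bigl(\lambda\nabla^2\Omega[\beta]+\delta'|\beta|^2\bigr)\bigl(\partial_z^2W+\delta'|z|^2\bigr).
\end{equation}

\emph{Step 3: The network is reasonable.}
Apply~\eqref{eq:cs} with $\beta$ equal to $\alpha_\ell$ times the $\ell$th basis vector and with any unit $z$. By Lemma~\ref{lem:norm}, the two factors are $O(\eta)$ and $O(1)$. The same lemma and Cauchy--Schwarz give $\alpha_\ell(\nabla^2\Omega\,\alpha')_\ell=O(\epsilon)$. Multiplying~\eqref{eq:mixed} by $\alpha_\ell/\ell$ thus yields
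\[
\bigl|\lambda|\alpha_\ell|\,w-2\alpha_\ell(E_{j\ell}w_j^{\ell-1})_j\bigr|\lesssim\sqrt\eta .
\]
On $J=\{j:\alpha_\ell E_{j\ell}w_j^\ell\le0\}$, the $j$th coordinate of this vector has absolute value at least $\lambda|\alpha_\ell||w_j|$. Therefore $|\alpha_\ell|\sum_{j\in J}|w_j|^\ell\lesssim\sqrt\eta/\lambda\le\Theta^{-1/2}$, and
\[
\alpha_\ell\sum_j\sign(E_{j\ell})w_j^\ell\ge|\alpha_\ell|\sum_j|w_j|^\ell-O(\Theta^{-1/2}).
\]
At neuron $i$, the sum $\sum_j|w_{ij}|^\ell$ equals one for $\ell=2$ and is at least $1-L(1-q_i)$ for $\ell\ge3$. Summing over neurons and degrees and using~\eqref{eq:key}, we get
\[
\sum_i\mu_i\|\alpha_i\|_1-O(\epsilon+\Theta^{-1/2})\le\sum_{j,\ell}\sign(E_{j\ell})\,T_{j\ell}=\sum_{j,\ell}\sign(E_{j\ell})(\gamma_{j\ell}-E_{j\ell})\le K .
\]
Since $\|\alpha_i\|_1\ge1-L\epsilon$, it follows that $M<2K$. Hence $\lambda=r$ and $\eta\le r^2$.

\emph{Step 4: Directions that are used are fitted.}
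Apply~\eqref{eq:cs} with $\beta$ equal to the $\ell$th basis vector and $z$ equal to $w_j$ times the $j$th basis vector. The first factor is $O(r/\epsilon)$. By~\eqref{eq:key},
\[
\sum_{i,j}\mu_iw_{ij}^2\bigl(\partial_{w_j}\partial_{\alpha_\ell}W(\alpha_i,w_i)\bigr)^2\lesssim\frac r\epsilon\sum_i\mu_iH_i\lesssim r^2 .
\]
Lemma~\ref{lem:norm} and Cauchy--Schwarz give $(\nabla^2\Omega\,\alpha')_\ell=O(1)$, so the first term in~\eqref{eq:mixed} is $O(r)$. We conclude that
\begin{equation}\label{eq:used}
E_{j\ell}^2\sum_i\mu_iw_{ij}^{2\ell}\lesssim r^2\qquad\text{for all }j,\ell .
\end{equation}

\emph{Step 5: Irrelevant directions are not used.}
Let $w^\perp$ be the part of $w$ in the coordinates $j>k$. Let $D^\perp$ multiply a tensor entry by the number of its indices that exceed $k$. Then $D^\perp T_\ell=-D^\perp E_\ell$, and
\[
\sum_i\mu_i\,w_i^\perp\cdot\nabla_wW(\alpha_i,w_i)=r\sum_i\mu_i|w_i^\perp|^2\,\alpha_i'\cdot\nabla\Omega(\alpha_i)+2\sum_\ell\langle D^\perp E_\ell,E_\ell\rangle .
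\]
The left-hand side is $O(\delta)$, and $\alpha'\cdot\nabla\Omega\ge\alpha\cdot\nabla\Omega=1$. Thus,
\begin{equation}\label{eq:perp}
r\sum_i\mu_i|w_i^\perp|^2+\sum_{j>k}\sum_\ell E_{j\ell}^2\lesssim\delta .
\end{equation}

\emph{Step 6: All relevant directions are used.}
Set $S_j=\sum_i\mu_iw_{ij}^2$. Since $M\ge K^{-5}$ and $\delta/r\le\epsilon$, inequality~\eqref{eq:perp} gives $S_{j_0}\gtrsim1$ for some $j_0\le k$. By Jensen's inequality, $\sum_i\mu_iw_{ij}^8\ge S_j^4/M^3$. Hence~\eqref{eq:used} shows that
\begin{equation}\label{eq:seen}
S_j\gtrsim1\quad\Longrightarrow\quad|E_{j2}|+|E_{j3}|+|E_{j4}|\lesssim r .
\end{equation}
In particular, $T_{j_02}\ge1/(2K)$. This implies $\sum_i\mu_i(\alpha_{i2})_+\ge1/(2K)$, and so $\sum_i\mu_i(\alpha_{i2})_+^2\gtrsim1$.

Now take any $j\le k$. By Lemma~\ref{lem:norm} and~\eqref{eq:key},
\[
-\delta'\le\partial_{w_j}^2W(\alpha_i,w_i)=-4\alpha_{i2}E_{j2}+O(r+|w_{ij}|).
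\]
Multiplying by $\mu_i(\alpha_{i2})_+$ and summing gives $E_{j2}\lesssim r+\sqrt{S_j}$. On the other hand, $1/K\le\gamma_{j2}\le E_{j2}+S_j$. Therefore $S_j\gtrsim1$ for every $j\le k$.

\emph{Step 7: Conclusion.}
Fix $j\le k$. By~\eqref{eq:seen} and Assumption~\ref{as:learned}, some $\ell\in\{3,4\}$ satisfies $\sum_i\mu_i|\alpha_{i\ell}|w_{ij}^2\ge|T_{j\ell}|\gtrsim1$. Moreover,
\[
w_{ij}^{2L}\ge w_{ij}^2-Lw_{ij}^2(1-w_{ij}^2)\ge w_{ij}^2-L(1-q_i).
\]
With~\eqref{eq:key}, this gives $\sum_i\mu_iw_{ij}^{2L}\gtrsim1$. Inequality~\eqref{eq:used} then yields $|E_{j\ell}|\lesssim r$ for all degrees $\ell$. Combining this with~\eqref{eq:key} and~\eqref{eq:perp}, we obtain $\sum_\ell\|E_\ell\|^2\lesssim r^2=\Theta^2\delta$.

For unit vectors, $\E[h_\ell(w\cdot x)h_{\ell'}(z\cdot x)]=\mathbf 1\{\ell=\ell'\}(w\cdot z)^\ell$. So the network with $h_\ell$ in place of $\bar h_\ell$ has risk $\risk[f_L^*]+\sum_\ell\|E_\ell\|^2$. Clipping changes each $h_\ell(w\cdot x)$ only on an event of probability at most $2e^{-(\log n)^2/2}$, and thus changes the risk by $O(\delta)$. The total excess is at most $\Theta^3\delta$ for large $C$.
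\end{proof}

\subsection{Proof of Proposition~\ref{prop:id}}
\begin{proof}
The operator $\sum_jw_j^2\partial_{w_j}^2$ multiplies a monomial $w_{j_1}\cdots w_{j_\ell}$ by the number of ordered pairs $s\ne t$ with $j_s=j_t$. Hence $\mathcal L$ maps $-2\alpha_\ell\langle E_\ell,w^{\otimes\ell}\rangle$ to $2\alpha_\ell\langle DE_\ell,w^{\otimes\ell}\rangle$. Summing over the neurons with weights $\mu_i$ gives $2\langle DE_\ell,T_\ell\rangle$. This equals $-2\langle DE_\ell,E_\ell\rangle$ because $E_\ell+T_\ell$ is diagonal.

For the penalty, $\partial_{w_j}|w|^\ell=\ell w_j$ and $\partial_{w_j}^2|w|^\ell=\ell+\ell(\ell-2)w_j^2$ at $|w|=1$. With $q=\sum_jw_j^4$, the chain rule gives
\[
\mathcal L\,\Omega\bigl((|w|^\ell\alpha_\ell)_\ell\bigr)=q\,\nabla^2\Omega[\alpha']+\sum_\ell\bigl(\ell+\ell(\ell-2)q-\ell(\ell-1)\bigr)\alpha_\ell\partial_\ell\Omega .
\]
The coefficient in the last sum is $-\ell(\ell-2)(1-q)$.
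\end{proof}

\subsection{Proof of Lemma~\ref{lem:norm}}
\begin{proof}
Write $N_\ell=(\alpha_\ell^2+\epsilon^2|\alpha|^2)^{1/2}$. We have $1/(2L)\le|\alpha|\le1$ and $N_\ell\ge\epsilon|\alpha|$. The first-order claims follow from
\[
\partial_\ell\Omega=\frac{\alpha_\ell}{N_\ell}+\epsilon^2\alpha_\ell\sum_{\ell'}\frac1{N_{\ell'}},\qquad|\alpha_\ell|-\epsilon\le\frac{\alpha_\ell^2}{N_\ell}\le|\alpha_\ell| .
\]
Each $N_\ell$ is a Euclidean norm, and its Hessian annihilates $\alpha$. So for every $t\in\R$,
\[
0\le\nabla^2N_\ell[\beta]\le\frac{(\beta_\ell-t\alpha_\ell)^2+\epsilon^2|\beta-t\alpha|^2}{N_\ell}.
\]
Take $t=0$ for general $\beta$, and $t=b_\ell$ for $\beta=(b_{\ell'}\alpha_{\ell'})_{\ell'}$.
\end{proof}

\section{Appendix: Proof of Lemma~\ref{lem:emp}}
\begin{proof}
By Bernstein's inequality~\cite[Corollary~2.8.3]{Ver}, an average of $n$ independent centered variables with sub-exponential norm at most $b$ exceeds $bt$ in absolute value with probability at most $2\exp(-cn\min\{t,t^2\})$.

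Consider a family of such variables indexed by at most three unit vectors, with Lipschitz constant at most a multiple of $b(1+|x|+|u|)^3$ in the index. A net of mesh $n^{-c'}$ has $n^{c''d}$ points. By Markov's inequality, the sample average of the Lipschitz constant is at most $b$ times a polynomial in $n$ with probability $1-n^{-3}$. For $n\ge d\log n$, a union bound shows that all deviations are at most a constant times $b\sqrt{d\log(n)/n}$, with probability at least $1-2n^{-3}$. For (a), apply this to $\sigma(w\cdot x)\sigma(z\cdot x)$ and, with the noise rescaled, to $(u/K)\sigma(w\cdot x)$. Both are products of two sub-Gaussian variables.

For (b), the condition $\delta\le\Theta^{-4}$ gives $n\ge d\log n$ and $K^4(\log n)^L\le n$. Clip $y$ at $K^4(\log n)^L$. This changes an observation with probability at most $2(k+1)e^{-(\log n)^2/2}$. So with probability at least $1-1/(2n)$, no label changes and all $|x|\le n$.

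Along a great circle through $w$ with unit tangent $z'$, the first two derivatives of $\bar h_\ell(w\cdot x)$ are
\[
\bar h_\ell'(w\cdot x)\,(z'\cdot x)\qquad\text{and}\qquad\bar h_\ell''(w\cdot x)\,(z'\cdot x)^2-\bar h_\ell'(w\cdot x)\,(w\cdot x).
\]
Each variable in (b) is thus a sum of at most two terms, each of which is a factor of size $O((\log n)^{2L})$ times at most two standard Gaussian variables. The net argument bounds the deviations by $O(\delta)$. Removing the clipping of $y$ and of the activations changes the expectations by $O(e^{-(\log n)^2/4})=O(\delta)$, by Cauchy--Schwarz. The unclipped expectations are the stated polynomials.
\end{proof}

\section{Appendix: Dynamical accessibility of stable networks}
\begin{proof}[Proof of Theorem~\ref{thm:access}]
Let $\Gamma$ denote a polynomial in $n$ that may grow from line to line. Note that $K,d,1/\delta\le n$. All networks below have an objective smaller than that of the zero network, so $M\le\Gamma$. Within distance $1/\Gamma$ of a neuron, the first three derivatives of $\Omega(\alpha)$ and of $\psi_\alpha(w\cdot x)$ at the sample points are at most $\Gamma$.

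Call a neuron \emph{bad} if it violates Definition~\ref{def:second} with $\delta/2$ in place of $\delta$. Fix a small inverse polynomial $\mu_0$ and then a much smaller one, $h$.

Suppose that the bad neurons have total mass at least $\mu_0$. Move each one that violates the gradient condition by $h^2$ against the gradient of $V$. Replace each other bad neuron by two halves, displaced by $\pm h$ along a geodesic of most negative curvature. This changes $M$ and the fitted values by at most $\Gamma h^2$. The part of the change of~\eqref{eq:obj2} that is linear in these quantities equals the change of $\sum_i\mu_iV(\alpha_i,w_i)$ with $V$ held fixed. By Taylor's theorem, the objective changes by at most
\[
-\mu_0\delta h^2/4+\Gamma h^3\le-\mu_0\delta h^2/8 .
\]

To control the width, next draw $m_*$ neurons independently with probabilities $\mu_i/M$, and give each the mass $M/m_*$. This preserves $M$, and the new network $f'$ satisfies $\E P_n[(f'-f)^2]\le\Gamma/m_*$. Repeat the draw until $P_n[(f'-f)^2]\le2\Gamma/m_*$, which takes at most two attempts on average. For a large polynomial $m_*$, at most half of the decrease is lost. The objective is nonnegative and initially at most $n^2$, so only polynomially many such rounds occur.

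Once the bad neurons have total mass below $\mu_0$, delete them. This changes the first two derivatives of $V$ at the remaining neurons by at most $\Gamma\mu_0\le\delta/2$, so the result is second-order stable. Before the deletion, $K^{-3}\le\risk_X[0]-\risk_X[f]\le2(K+1)M$ by~\eqref{eq:yf}. The final mass is therefore at least $K^{-3}/(2K+2)-\mu_0\ge K^{-5}$.
\end{proof}

\end{document}
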